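# A SHORT ENERGY PROOF OF JOINT SUPPORT AND FEATURE LEARNING IN FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coupling used in flow matching affects how fast a nonlinear feature of the data is learned. For data on an unknown $r$-dimensional subspace and a predictor with one cubic neuron, Anonymous (2026) proved that training takes time of order $r^2$ under optimal-transport (OT) coupling and $r^2\varepsilon_t^{-2}$ under independent coupling, where $\varepsilon_t$ is the noise-to-data ratio. That proof uses a center manifold for the first coupling and a singular perturbation argument for the second. We give one elementary proof for both. Three inequalities between the loss and the feature alignment, together with a Gronwall estimate at the start of training, yield the upper bound, the lower bound, and convergence. The theorem is recovered in full, including its dimension-free constants and its deterministic endpoint threshold.

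## 1 INTRODUCTION

Conditional flow matching regresses the displacement between a noise sample and a data sample on a point interpolating them (Lipman et al., 2023). The two samples may be drawn independently or paired by optimal transport (Pooladian et al., 2023; Tong et al., 2024). These choices lead to different regression problems for the same data.

Anonymous (2026) quantify the difference in a model with one non-Gaussian direction inside an unknown subspace. Their main result, Theorem 2, determines the training time up to constants when the subspace, a linear map, and a cubic neuron all move simultaneously. The difficulty is that the feature direction starts near a degenerate saddle, while the other parameters move much faster. Their proof tracks the weights precisely enough to derive a differential equation for the alignment, and does so separately for each coupling.

Is an equation for the alignment needed? The training time is defined through the loss, and along a gradient flow the decrease of the loss equals the squared speed. We show that this identity can replace the tracking. The argument has three parts:

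- One lower bound on the gradient, valid for both couplings and for weights that need not be optimal, gives the upper bound on the training time and convergence (Lemma B.2).
- The Cauchy–Schwarz inequality gives the matching lower bound, because little loss can be dissipated while the alignment is small (Appendix B.5).
- The initial fit of the weights preserves the alignment. The reason is that the Hessian of a nonnegative function is positive semidefinite at a zero (Lemma B.3).

## 2 RELATED WORK

**Flow matching and coupling.** The model and the theorem are due to Anonymous (2026), whose proof is the only earlier one we know. We keep their splitting of the loss into normal and tangential parts, their formula for the optimal loss at a given alignment, and their treatment of initialization through an auxiliary subspace flow. All of these are derived again below, and no result of that paper is assumed. The auxiliary flow is Oja's flow, whose convergence was studied by Yan et al. (1994).

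**Feature learning.** Ben Arous et al. (2021) relate the time needed to find a hidden direction to the flatness of the loss at zero alignment. Bietti et al. (2023) analyze gradient flow when the link function is refitted instantly. Pillaud-Vivien & Schertzer (2025) train the link and the direction together in a Gaussian single-index model, and find a fast fit of the link followed by slow alignment. The same phases occur here. Their explicit coefficient equations do not apply, since our inputs are non-Gaussian and the support basis can rotate.

**Energy methods.** The general tools we use are classical. Convergence rates from gradient inequalities go back to Łojasiewicz (1963) and Polyak (1963). Bounding motion by dissipated energy is the method of Bronsard & Kohn (1990), and Otto & Reznikoff (2007) combine it with fast relaxation toward a slow set. Our stability estimate is the one-sided Gronwall bound of numerical analysis (Hairer et al., 1993, Section I.10), which Elkabetz & Cohen (2021) apply to neural network training through the least Hessian eigenvalue.

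## 3 FEATURE LEARNING THROUGH ENERGY DISSIPATION

### 3.1 Problem setup

**Target model.** We write $|\cdot|$ for Euclidean and Frobenius norms. Let $A\in\mathbb R^{D\times r}$ have orthonormal columns spanning the support $\mathcal M$, let $P=AA^\top$, and let the unit vector $q=Au\in\mathcal M$ be the feature direction. The source is $X_0\sim\mathcal N(0,I_D)$. For $\rho>0$ and a $C^1$ link $H$, the target $X_1$ has the law of $\Phi(X_0)$, where

$$\Phi(x)=Px+\rho H(q^\top x)\,q. \tag{1}$$

For $S\sim\mathcal N(0,1)$, set $W=S+\rho H(S)$ and $\nu=\mathbb EW^2$.

**Assumption 3.1.** The link satisfies $\mathbb EH(S)=\mathbb E[SH(S)]=0$, $\;0<\mathbb E|H(S)|^6<\infty$, and $1+\rho H'\ge0$. Moreover,

$$K_{\rm OT}:=\mathbb EW^4/\nu-\mathbb E[SW^3]\ne0,\qquad K_{\rm ind}:=\mathbb EW^4-3\nu^2\neq0. \tag{2}$$

These are the hypotheses of Anonymous (2026), except that we do not need their strict inequality $1+\rho H'>0$. They imply $\mathbb E[SW]=1$ and $\nu>1$.

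**Couplings.** Under independent coupling, $X_0$ and $X_1$ are independent. To identify the quadratic-cost OT coupling we use Brenier's theorem: if both laws have finite second moments and the source has a density, then any gradient of a convex function that transports the source to the target induces the unique optimal coupling (Brenier, 1991; Villani, 2003, Theorem 2.12). The Jacobian of $\Phi$ is symmetric and positive semidefinite, so $X_1=\Phi(X_0)$ under OT.

Fix a flow time $t\in(0,1)$ and put $\alpha=1-t$ and $\varepsilon_t=\alpha/t$. The input is $X=\alpha X_0+tX_1$ and the label is $U=X_1-X_0$.

**Predictor and training.** The parameters are a matrix $B\in\mathbb R^{D\times r}$ with $B^\top B=I_r$, weights $h=(K,a)\in\mathbb R^{r\times r}\times\mathbb R^r$, and a unit vector $w\in\mathbb R^r$. With $\Pi=I_D-BB^\top$ and $\mathrm{He}_3(y)=y^3-3y$, the predictor is

$$\widehat v(x)=-\Pi x/\alpha+B(\ell I_r+K)B^\top x+Ba\,\mathrm{He}_3(w^\top B^\top x/d). \tag{3}$$

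Under OT, $d=1$ and $\ell=0$. Under independent coupling, $d=(\alpha^2+t^2)^{1/2}$ and $\ell=(2t-1)/d^2$.

Throughout, $\nabla$ is the Euclidean gradient projected onto the tangent space of the constraints. For $B$, this projection is $Z\mapsto\Pi Z+B\operatorname{skew}(B^\top Z)$, where $\operatorname{skew}M=(M-M^\top)/2$. Starting from $(B_0,h_0=0,w_0)$, the parameters follow the gradient flow of $\mathcal J=\frac12\mathbb E|\widehat v(X)-U|^2$ in training time $s$. Hence

$$-\dot{\mathcal J}=|\nabla\mathcal J|^2=|\dot B|^2+|\dot h|^2+|\dot w|^2. \tag{4}$$

Since $\mathcal J\geq0$, this identity also excludes blow-up in finite time.

### 3.2 Joint support and feature learning

Let $J_{\rm lin}=\min_M\frac12\mathbb E|MX-U|^2$ be the best linear loss, and let $J_{\rm cub}$ be the minimum of $\mathcal J$ over $(h,w)$ at $B=A$. Define the available gain, the fraction of it achieved, and the hitting time by

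$$\omega=J_{\rm lin}-J_{\rm cub},\qquad \gamma(s)=\frac{J_{\rm lin}-\mathcal J(s)}{\omega},\qquad T_\theta=\inf\{s\ge0:\gamma(s)\ge\theta\}. \tag{5}$$

Lemma A.1 shows that $\omega>0$ near the endpoint $t=1$.

**Theorem 1** (Anonymous, 2026, Theorem 2)**.** *Let Assumption 3.1 hold and let $\theta,\delta\in(0,1)$. There exist $r_\delta\geq2$ and $c_\delta,C_\delta>0$, determined by $H,\rho,\theta,\delta$, with the following property. Let $D\ge r\ge r_\delta$, and draw $B_0$ and $w_0$ independently and uniformly. Then for a deterministic $t_0=t_0(D,r,H,\rho,\theta,\delta)<1$, with probability at least $1-\delta$, all $t\in[t_0,1)$ satisfy*

$$c_\delta r^2\le T_\theta^{\rm OT}\le C_\delta r^2,\qquad c_\delta r^2\varepsilon_t^{-2}\le T_\theta^{\rm ind}\le C_\delta r^2\varepsilon_t^{-2}. \tag{6}$$

*On the same event, for both couplings and all these $t$, we have $BB^\top\to P$, $\;Bw\to q$ or $Bw\to-q$, and $\mathcal J\to J_{\rm cub}$ as $s\to\infty$.*

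*Sketch of the derivation.* Let $m$ be the cosine of the angle between $w$ and $B^\top q$. Let $g(m)$ be the largest value of $\gamma$ attainable on the true support at alignment $m$. It is of order $m^6$, and $g(1)=1$. After a short phase of support recovery, the full flow satisfies

$$\gamma\le g(m), \tag{7a}$$

$$\dot\gamma\ge c\,\big(g(m)-\gamma\big)+c\,\omega\,m^{10}(1-m^2), \tag{7b}$$

$$\dot m^2\le3\omega\dot\gamma. \tag{7c}$$

The absolute alignment starts at a value $m_0$ of order $r^{-1/2}$ and stays near it until time $1/m_0$. During this period the first term of (7b) raises $\gamma$ to order $m_0^6$. From then on, (7a) and (7b) imply $\dot\gamma\ge c\omega\gamma^{5/3}(1-\gamma)$, which gives convergence and $T_\theta\lesssim\omega^{-1}m_0^{-4}$.

Conversely, $|m|$ must pass from $2m_0$ to $3m_0$ while $\gamma$ gains only $O(m_0^6)$. By (7c), this takes time at least of order $\omega^{-1}m_0^{-4}$. Finally, $\omega$ is of order $1$ under OT and $\varepsilon_t^2$ under independent coupling. Appendices A and B contain the complete proof. □

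## 4 DISCUSSION AND LIMITATIONS

**Conclusions.** The coupling affects the order of the training time through the single number $\omega$. After the scalar calculation in Appendix A.1, no step of the dynamical argument distinguishes the two cases. The table lists what this removes.

| Step in Anonymous (2026) | Replacement |
|---|---|
| Moving frame and state-dependent mobility (their B.3) | The vector $B^\top q$ and a constant metric |
| Fast–slow limit for independent coupling (their B.5) | Inequalities (7) |
| Invariant plane, $C^7$ center manifold, fifth-order expansion, five-scale bootstrap, and shadowing for OT (their B.6) | Inequalities (7) and one Gronwall estimate |
| Basin argument, limits of hitting times, and their uniformity (their B.2 and B.7) | Integration of (7) at the given $t$ |

**Limitations.** The original proof also identifies the leading constants of the hitting times in an iterated limit (its equation 155). These are not part of the theorem, and our inequalities do not determine them. As in the original statement, $t_0$ may depend on the dimensions, and training uses population gradients at one flow time.

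## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been checked by a proof assistant.

## A THE POPULATION LOSS

**Conventions.** Assume $r\ge2$. Positive constants $c,C$ depend only on $H,\rho$ and may change between lines, and $x\asymp y$ means $cy\le x\le Cy$. Constants $C_*$, and those in $O_*(\cdot)$, may also depend on $D$, $r$, and the number $\sigma$ in Proposition 1 below. Every estimate is asserted for $\alpha$ below a threshold depending only on $H,\rho,D,r,\sigma$. Likewise, $o(1)$ tends to zero as $\alpha\downarrow0$ at a rate depending only on these data. Nothing depends on $(P,q)$, because any two such pairs differ by an orthogonal map.

### A.1 The linear fit and the cubic correlation

Under either coupling, the components of $(X_0,X_1)$ in $\mathcal M^\perp$, $\mathcal M\cap q^\perp$, and $\mathbb Rq$ are centered and mutually independent. In $\mathcal M^\perp$ we have $U=-X/\alpha$. In $\mathcal M\cap q^\perp$, the vector $X/d$ is standard Gaussian and $U=\ell X+\xi$, with $\xi$ a centered Gaussian independent of $X$. Under OT, $\xi=0$.

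Along $q$, write $S_0=q^\top X_0$, $\;W=q^\top X_1$, $\;Y=\alpha S_0+tW$, and $\beta=\mathbb E[S_0Y]/\mathbb EY^2$. Then

$$q^\top U=\frac{Y-S_0}{t}=(\ell+\lambda)Y+\eta,\qquad\lambda=\frac{1-\beta}t-\ell,\qquad\eta=\frac{\beta Y-S_0}{t},$$

and $\mathbb E[\eta Y]=0$. So the best linear map is $M^*=-(I-P)/\alpha+\ell P+\lambda qq^\top$, with residual $U-M^*X=\eta q+\xi$. Put $V=Y/d$ and

$$\kappa=\mathbb E[\eta V^3]=\frac{\beta\,\mathbb EY^4-\mathbb E[S_0Y^3]}{td^3}.$$

As $\alpha\downarrow0$, we have $d\to1$ and $Y\to W$ in $L^6$.

- Under OT, $S_0=S$ and $\beta\to1/\nu$. Thus $\lambda\to1-1/\nu$ and $\kappa\to K_{\rm OT}$.
- Under independent coupling, $\beta=\alpha/\mathbb EY^2$ and $\ell=(1-\alpha/d^2)/t$, while Gaussian integration by parts gives $\mathbb E[S_0Y^3]=3\alpha\mathbb EY^2$. Thus $\lambda=O(\alpha)$ and $\kappa/\alpha\to K_{\rm ind}/\nu$.

By (2),

$$|\kappa|\asymp1\ \text{ (OT)},\qquad|\kappa|\asymp\alpha\ \text{ (independent)},\qquad|\lambda|\le C|\kappa|\ \text{ (both)}. \tag{8}$$

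### A.2 The loss on the true support

Let $\mathcal S=\{B:BB^\top=P\}$ and $p=B^\top q$. On $\mathcal S$, the vector $p$ has unit length and $m=p^\top w$.

**Lemma A.1** (Completing the square)**.** *We have $\omega\asymp\kappa^2$. On $\mathcal S$,*

$$\mathcal J-J_{\rm lin}=L(h,p,w):=Q(h,p,w)-\omega g(m),$$

*where $g$ and $Q$ have the following properties. The function $g$ is even and strictly increasing on $[0,1]$, with $g(1)=1$, $\;g(m)\asymp m^6$, and $|g'(m)|\asymp|m|^5$. The function $Q$ is nonnegative, and*

$$c|h|^2-C\le Q\le C(|h|^2+\omega). \tag{9}$$

*For $|h|\le C$, with $c$ depending on this bound,*

$$|\nabla_{h,w}L|^2\ge c\big(Q+\omega^2m^{10}(1-m^2)\big). \tag{10}$$

*Proof.* Let $v=\mathbb EV^2$ and $\mu=\mathbb EV^4$. The vector $z=B^\top X/d$ is the sum of $Vp$ and a standard Gaussian on $p^\perp$ independent of $(V,\eta)$. Its covariance is $\Gamma^2$, where $\Gamma=I+(\sqrt v-1)pp^\top$. Write $w^\top z=mV+nG$, with $n=\sqrt{1-m^2}$ and $G$ a coordinate of this Gaussian. Expanding the cube gives $\mathrm{He}_3(w^\top z)=b^\top z+\psi$, where

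$$\begin{aligned}b&=(\mu/v-3)m^3p+3(v-1)m^2(w-mp),\\ \psi&=m^3(V^3-\mu V/v)+3m^2n(V^2-v)G+3mn^2V(G^2-1)+n^3(G^3-3G).\end{aligned}$$

The four terms of $\psi$ are orthogonal in $L^2$ to each other and to the coordinates of $z$. The last three are also orthogonal to $\eta$. Hence $\mathbb E[\eta\psi]=\kappa m^3$ and

$$\Psi(m):=\mathbb E\psi^2=k_0m^6+k_1m^4n^2+k_2m^2n^4+k_3n^6,$$

with $k_0=\mathbb E(V^3-\mu V/v)^2$, $\;k_1=9\mathbb E(V^2-v)^2$, $\;k_2=18v$, and $k_3=6$. Since $W$ is a nonconstant continuous function of a Gaussian, no nonzero polynomial in $W$ vanishes almost surely. Each $k_j$ therefore has a positive limit as $\alpha\downarrow0$, so $k_j\asymp1$ and $\Psi\asymp1$.

Put $F=d(K-\lambda pp^\top)$. Then $\widehat v(X)-M^*X=B\big(Fz+a\,\mathrm{He}_3(w^\top z)\big)$. Subtracting $\eta q+\xi$ and expanding the square gives

$$L=\tfrac12\mathbb E\big|Fz+a\,\mathrm{He}_3(w^\top z)\big|^2-\kappa m^3p^\top a=\tfrac12|R|^2-\frac{\kappa^2m^6}{2\Psi}, \tag{11}$$

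where

$$R=\big((F+ab^\top)\Gamma,\ \ \Psi^{1/2}a-\kappa m^3\Psi^{-1/2}p\big).$$

Set $Q=\frac12|R|^2$ and $g=k_0m^6/\Psi$. The claims about $g$ follow from

$$g'(m)=2k_0m^5\,(k_1m^4+2k_2m^2n^2+3k_3n^4)/\Psi^2.$$

We can write $R=\mathsf Th+R_0$, where $|R_0|\le C|\kappa|$ by (8). The map $\mathsf T(K,a)=((dK+ab^\top)\Gamma,\Psi^{1/2}a)$ is block triangular, and both it and its inverse have operator norm at most $C$. Thus $\min_hQ=0$, which identifies $\omega=\kappa^2/(2k_0)$. The same bounds give (9) and $|\nabla_hL|=|\mathsf T^\top R|\ge c|R|$.

For $|h|\le C$, the derivative of $R$ in $w$ has operator norm at most $C$. Therefore

$$\omega|g'(m)|\,n=|\nabla_w(Q-L)|\le C|R|+|\nabla_wL|\le C|\nabla_{h,w}L|.$$

Together with $|\nabla_hL|\geq c|R|$, this proves (10). □

Extend $L$ and $m$ to all nonzero $p,w$ by replacing these vectors with $p/|p|$ and $w/|w|$. On $\{|h|\le C,\ |p|,|w|\ge\frac12\}$, the derivatives of $L$ and $m$ up to order three have operator norm at most $C$, *independently of the dimension*. Indeed, after multiplying out $\Gamma$, the formulas consist of a fixed number of sums, matrix products, inner products, and smooth scalar functions. Each product is bilinear with norm at most one in the Frobenius norm.

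### A.3 The loss near the true support

Let $\Sigma=\mathbb E[X_1X_1^\top]=P+(\nu-1)qq^\top$. Since $U+X/\alpha=X_1/\alpha$, splitting the residual along $\operatorname{span}B$ and its complement gives

$$\mathcal J=\alpha^{-2}\mathcal G+\mathcal F,\qquad\mathcal G=\tfrac12\operatorname{tr}(\Pi\Sigma),\qquad\mathcal F=\tfrac12\mathbb E\big|B^\top(\widehat v(X)-U)\big|^2. \tag{12}$$

The singular term of (3) does not occur in $\mathcal F$. So $\mathcal F$ is a quadratic polynomial in $h$ whose coefficients are smooth in $(B,w)$. By the sixth-moment assumption, their $C^2$ norms are at most $C_*$.

**Lemma A.2** (Support error)**.** *The gradient $\nabla\mathcal G=-\Pi\Sigma B$ satisfies*

$$2\sigma_{\min}(A^\top B)^2\,\mathcal G\le|\nabla\mathcal G|^2\le2\nu\mathcal G. \tag{13}$$

*On $\{\mathcal G\le\frac14\}$, we have $|\nabla\mathcal G|^2\ge\mathcal G$ and $1-|p|^2=|\Pi q|^2\le2\mathcal G$. On the same set, $\Delta:=\mathcal F-J_{\rm lin}-L$ satisfies*

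$$|\Delta|\le C_*(1+|h|^2)\,\mathcal G,\qquad|\nabla\Delta|+|\Pi\nabla_B\mathcal F|\le C_*(1+|h|^2)\sqrt{\mathcal G}. \tag{14}$$

*Proof.* Write $\Sigma=A\Lambda^2A^\top$ with $I\preceq\Lambda\preceq\sqrt\nu I$. Then $\Pi\Sigma B=(\Pi A\Lambda)(\Lambda A^\top B)$ and $|\Pi A\Lambda|^2=2\mathcal G$, which proves (13). The singular values $\sigma_i\in[0,1]$ of $A^\top B$ satisfy

$$|\Pi q|^2\le\operatorname{tr}(\Pi P)=\textstyle\sum_i(1-\sigma_i^2)\le2\mathcal G.$$

This gives the next two claims. It also gives $\operatorname{dist}(B,\mathcal S)^2\le|B-AO|^2=2\sum_i(1-\sigma_i)\le4\mathcal G$, where $O$ is the orthogonal polar factor of $A^\top B$.

By Lemma A.1, $\Delta$ vanishes whenever $B\in\mathcal S$. It is also invariant under $B\mapsto(2P-I)B$, because this reflection fixes $q$ and preserves the law of $(X,U)$. At $B\in\mathcal S$, the directions normal to $\mathcal S$ are the matrices $Z$ with $PZ=0$, and the reflection reverses them. Hence $\nabla\Delta$ vanishes on $\mathcal S$ as well. Taylor's theorem near $\mathcal S$, and boundedness on the rest of $\{\mathcal G\le\frac14\}$, give the bounds on $\Delta$ and $\nabla\Delta$ when applied to each coefficient of this polynomial in $h$.

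Finally, the chain rule gives

$$\nabla_BL=\Pi q\,(\nabla_pL)^\top+B\operatorname{skew}\big(p\,(\nabla_pL)^\top\big). \tag{15}$$

Since $|\Pi q|^2\le2\mathcal G$, the bound on $\Pi\nabla_B\mathcal F$ follows. □

## B JOINT SUPPORT AND FEATURE LEARNING

### B.1 Deterministic initialization

Let $\bar B(\tau)$ solve Oja's equation $\bar B'=-\nabla\mathcal G(\bar B)$ from $B_0$. This flow depends on neither $t$ nor the coupling. When $A^\top B_0$ is invertible, Lemma B.1 shows that it has a limit $B_\infty\in\mathcal S$. Define

$$\bar p=B_\infty^\top q,\qquad m_0=|\bar p^\top w_0|.$$

**Proposition 1** (Deterministic bounds)**.** *There is $m_*=m_*(H,\rho,\theta)>0$ with the following property. For every $\sigma>0$ there is $t_0=t_0(D,r,H,\rho,\sigma)<1$ such that, if $\sigma_{\min}(A^\top B_0)\ge\sigma$, $\;\sigma\le m_0\le m_*$, and $t_0\le t<1$, then for both couplings*

$$\frac c{\omega m_0^4}\le T_\theta\le\frac C\omega\Big(\frac1{m_0^4}+\log\frac1{1-\theta}\Big), \tag{16}$$

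*and the three limits in Theorem 1 hold.*

The next three lemmas assume $\sigma_{\min}(A^\top B_0)\ge\sigma$. By (8) and Lemma A.1, both couplings satisfy $c\alpha^2\le\omega\le C$.

### B.2 Support recovery

**Lemma B.1.** *The limit $B_\infty\in\mathcal S$ exists. At time $s_0=\alpha^{3/2}$, the joint flow satisfies $(B,h,w)=(B_\infty,0,w_0)+o(1)$ and $\gamma\ge-C$.*

*Proof.* Along Oja's flow, $N=(I-P)\bar B$ obeys $(NN^\top)'=-2N(\bar B^\top\Sigma\bar B)N^\top\preceq0$. Hence $\sigma_{\min}(A^\top\bar B)^2=1-\|N\|_{\rm op}^2$ is nondecreasing. By (13), $\mathcal G(\bar B)\le C_*e^{-2\sigma^2\tau}$ and $|\bar B'|\le C_*e^{-\sigma^2\tau}$. So $\bar B$ converges to a point of $\mathcal S$, and $|\bar B-B_\infty|\le C_*e^{-\sigma^2\tau}$.

In the joint flow, $(\dot h,\dot w)=-\nabla_{h,w}\mathcal F$ has norm at most $C_*$ while $|h|\le1$. Therefore

$$|h|+|w-w_0|\le C_*\alpha^{3/2}\quad\text{on }[0,s_0]. \tag{17}$$

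In the time $\tau=s/\alpha^2\in[0,\alpha^{-1/2}]$, the basis solves $B'=-\nabla\mathcal G-\alpha^2\nabla_B\mathcal F$. Gronwall's inequality gives $|B-\bar B|\le C_*\alpha^2e^{C_*\tau}$, so $\mathcal G(B)<\frac14$ at some $\tau\le C_*$. From then on, Lemma A.2 gives

$$\mathcal G'=-|\nabla\mathcal G|^2-\alpha^2\langle\nabla\mathcal G,\Pi\nabla_B\mathcal F\rangle\le-(1-C_*\alpha^2)\mathcal G\le-\mathcal G/2.$$

Thus $\mathcal G\le C_*e^{-\tau/2}$ and $|B'|\le C_*(e^{-\tau/4}+\alpha^2)$ on the whole interval. Comparing the two flows at a fixed $\tau$ and adding their remaining path lengths, we get

$$|B_{s_0}-B_\infty|\le C_*\big(\alpha^2e^{C_*\tau}+e^{-\tau/4}+\alpha^{3/2}+e^{-\sigma^2\tau}\big).$$

Letting $\alpha\downarrow0$ and then $\tau\to\infty$ shows that $|B_{s_0}-B_\infty|=o(1)$.

At $s_0$ we have $\mathcal G\le C_*e^{-1/(2\sqrt\alpha)}$. So (9), (14), and (17) give

$$\mathcal J-J_{\rm lin}=L+\alpha^{-2}\mathcal G+\Delta\le C\omega+C_*\alpha^3.$$

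Since $\omega\ge c\alpha^2$, the last term is at most $\omega$ for small $\alpha$. □

### B.3 The three inequalities

**Lemma B.2.** *For all $s\ge s_0$, we have $\mathcal G\le C_*\alpha^2$ and $|h|\le C$, and (7a)–(7c) hold.*

*Proof.* The loss is nonincreasing, so $\mathcal J\le J_{\rm lin}+C\le C_*$. By (12), $\mathcal G\le C_*\alpha^2\le\frac14$. Now (9) and (14) give

$$C\ge\mathcal J-J_{\rm lin}\ge L+\Delta\ge c|h|^2-C-C_*\alpha^2(1+|h|^2),$$

and hence $|h|\le C$. By (14) again, $\mathcal E:=\alpha^{-2}\mathcal G+\Delta$ lies between $\frac12\alpha^{-2}\mathcal G$ and $2\alpha^{-2}\mathcal G$. The definition of $\gamma$ becomes

$$\omega\big(g(m)-\gamma\big)=Q+\mathcal E\ge0, \tag{18}$$

which proves (7a). Next, (4), Lemma A.2, and (10) give

$$\begin{aligned}\omega\dot\gamma&\ge|\Pi\nabla_B\mathcal J|^2+|\nabla_{h,w}\mathcal J|^2\\&\ge(\alpha^{-2}-C_*)^2\mathcal G+\tfrac12|\nabla_{h,w}L|^2-C_*\mathcal G\\&\ge\mathcal E+c\big(Q+\omega^2m^{10}(1-m^2)\big).\end{aligned}$$

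With (18), this is (7b). Finally, $|\dot m|\le|\dot w|+|\dot B|/|p|$ and $|p|^2\ge\frac12$, so (4) gives (7c). □

### B.4 Alignment during the initial fit

**Lemma B.3.** *There is $c_0=c_0(H,\rho)>0$ such that, if $\sigma\le m_0\le c_0$, then $m_0/2\le|m|\le2m_0$ on $[s_0,s_1]$, where $s_1=1/m_0$.*

*Proof.* We show that $x=(K,a,p,w)$ and an explicit curve of constant alignment are both approximate gradient flows of $L$, and then compare them.

**The actual trajectory.** Since $q=\Pi q+Bp$, we have $\dot p=\dot B^\top\Pi q+(B^\top\dot B)^\top p$. By Lemmas A.2 and B.2, $|\Pi q|$ and $|\nabla\Delta|$ are $O_*(\alpha)$. Also $B^\top\nabla\mathcal G=0$, and $p^\top\nabla_pL=0$ because $L$ is invariant under scaling of $p$. Thus (15) gives

$$\dot p=-\tfrac12\nabla_pL+O_*\big(\alpha(1+|\dot B|)\big),\qquad(\dot h,\dot w)=-\nabla_{h,w}L+O_*(\alpha).$$

Take $\operatorname{grad}$ and $\operatorname{Hess}$ with respect to the constant metric $\|x\|^2=|h|^2+2|p|^2+|w|^2$. Then $\dot x=-\operatorname{grad}L(x)+f$ with $\|f\|\le C_*\alpha(1+|\dot B|)$. By (4), $\int_{s_0}^\infty|\dot B|^2\,ds\le\mathcal J(s_0)\le C_*$. Since $s_1\le1/\sigma$, it follows that $\int_{s_0}^{s_1}\|f\|\,ds=o(1)$.

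**The comparison curve.** Let

$$\bar x(s)=\big(\bar K(s),0,\bar p,w_0\big),\qquad\bar K(s)=\lambda(1-e^{-d^2vs})\,\bar p\bar p^\top.$$

At $a=0$, (11) reduces to $L=\frac12|F\Gamma|^2$. This does not involve $w$, and for $K=\bar K$ it is a polynomial in $\bar p^\top p/|p|$, which is stationary at $p=\bar p$. So $\nabla_wL=\nabla_pL=0$ along $\bar x$. There $F$ is a multiple of $\bar p\bar p^\top$ and $\bar p^\top b=O(m_0^3)$, so

$$\nabla_KL=dF\Gamma^2=-\dot{\bar K},\qquad|\nabla_aL|=|F\Gamma^2b-\kappa m^3\bar p|\le Cm_0^3.$$

Hence $\|\dot{\bar x}+\operatorname{grad}L(\bar x)\|\le Cm_0^3$.

**Comparison.** At $\bar x(\infty)$ we have $F=0$ and $a=0$. The expectation in (11) is nonnegative and vanishes at this point, so its Hessian there is positive semidefinite. The remaining term $-\kappa m^3p^\top a$ has Hessian of norm at most $Cm_0$ there. The dimension-free bound on third derivatives now gives

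$$\operatorname{Hess}L(y)\succeq-C\big(m_0+\|y-\bar x(\infty)\|\big)I \tag{19}$$

on the convex set $\{|h|\le C,\ |p-\bar p|\le\frac12,\ |w-w_0|\le\frac12\}$.

Put $\phi=\|x-\bar x\|$. Lemma B.1 gives $\phi(s_0)=o(1)$. While $\phi\le m_0$, the segment from $\bar x$ to $x$ lies in this convex set, within distance $m_0+Ce^{-cs}$ of $\bar x(\infty)$. Integrating (19) along the segment yields, for almost every such $s$,

$$\dot\phi\le C(m_0+e^{-cs})\,\phi+Cm_0^3+\|f\|.$$

The coefficient of $\phi$ has integral at most $C$ over $[0,1/m_0]$. Gronwall's inequality therefore gives $\phi\le Cm_0^2+o(1)$. For small $c_0$ and then small $\alpha$, this is strictly below $m_0$, so the bound persists up to $s_1$. In the same way, $\big||m|-m_0\big|\le C\phi\le m_0/2$. □

### B.5 Hitting times and random initialization

*Proof of Proposition 1.* Choose $m_*\le c_0$ with $3m_*<1$ and $g(3m_*)<\theta$.

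**Positive gain.** Put $g_0=g(m_0/2)\asymp m_0^6$. On $[s_0,s_1]$, Lemma B.3 and (7b) give $\dot\gamma\ge c(g_0-\gamma)$. Since $\gamma(s_0)\ge-C$, after decreasing $m_*$ we have

$$\gamma(s_1)\ge g_0-Ce^{-c/m_0}\ge g_0/2. \tag{20}$$

**Upper bound and convergence.** For $s\ge s_1$, (7a) gives $0<\gamma\le1$ and $\gamma^{5/3}\le Cm^{10}$. Also $1-g(m)\le C(1-m^2)$, because $g'$ is bounded. Writing $1-\gamma=(1-g(m))+(g(m)-\gamma)$ and using $\omega\le C$ and (7b), we obtain

$$\omega\gamma^{5/3}(1-\gamma)\le C\omega m^{10}(1-m^2)+C\big(g(m)-\gamma\big)\le C\dot\gamma. \tag{21}$$

Consequently,

$$T_\theta\le s_1+\frac C\omega\int_{g_0/2}^\theta\frac{d\gamma}{\gamma^{5/3}(1-\gamma)}\le\frac C\omega\Big(\frac1{m_0^4}+\log\frac1{1-\theta}\Big).$$

Inequality (21) also forces $\gamma\to1$, that is, $\mathcal J\to J_{\rm cub}$. By (18), $|m|\to1$ and $\mathcal G\to0$. Hence $|BB^\top-P|^2=2\operatorname{tr}(\Pi P)\le4\mathcal G\to0$ and $|q^\top Bw|=|p||m|\to1$. By continuity, $Bw$ converges to one of $\pm q$.

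**Lower bound.** Let $s_2$ be the first time after $s_1$ with $|m|=3m_0$. It exists because $|m(s_1)|\le2m_0$ and $|m|\to1$. Since $\gamma$ is nondecreasing and $\gamma(s_2)\le g(3m_0)<\theta$, we have $T_\theta\ge s_2$. By Cauchy–Schwarz, (7c), and $\gamma(s_1)\geq0$,

$$m_0^2\le(s_2-s_1)\int_{s_1}^{s_2}\dot m^2\,ds\le3\omega\,T_\theta\,g(3m_0)\le C\omega m_0^6\,T_\theta.$$

This completes (16). □

*Proof of Theorem 1.* Almost surely $A^\top B_0$ is invertible, and the unit vector $\bar p$ is a function of $B_0$ alone. Hence $m_0$ is distributed as the absolute value of one coordinate of a uniform unit vector in $\mathbb R^r$. This law depends only on $r$, and $\sqrt r\,m_0$ converges in distribution to $|S|$ as $r\to\infty$. We can therefore choose $\chi=\chi(\delta)>1$ and $r_\delta$ so that, for $r\ge r_\delta$,

$$\mathbb P\Big(\frac1{\chi\sqrt r}\le m_0\le\frac\chi{\sqrt r}\Big)\ge1-\frac\delta2,\qquad\frac\chi{\sqrt r}\le m_*.$$

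Next choose $\sigma=\sigma(D,r,\delta)\in(0,1/(\chi\sqrt r)]$ with $\mathbb P(\sigma_{\min}(A^\top B_0)\ge\sigma)\ge1-\delta/2$.

The intersection of these two events has probability at least $1-\delta$ and involves neither $t$ nor the coupling. On it, Proposition 1 applies with one deterministic $t_0$, and $\chi^{-4}r^2\le m_0^{-4}\le\chi^4r^2$. By (8) and Lemma A.1, $\omega\asymp1$ under OT and $\omega\asymp\varepsilon_t^2$ under independent coupling. Substituting into (16) gives (6), with constants depending only on $H,\rho,\theta,\delta$. The three limits are part of Proposition 1. □
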